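# The Minimax Cost of Silent Aggregation Errors in Distributed Data Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A silent error in an all-reduce can hand each worker a different, arbitrarily wrong aggregate. We determine what such errors must cost and how much reliable synchronization buys back. Suppose that each of $M\ge 2/p$ workers holds its own loss and is corrupted in at most a fraction $p$ of $T$ rounds, and that $S$ rounds can be made reliable. For smooth convex losses, we prove that the minimax error, when below the trivial bound $LR^2$, is

$$\Theta\!\left(\frac{\sigma_gR}{\sqrt{MT}}+\frac{LR^2}{T^2}+\frac{p\,LR^2}{(S+1/p)^2}\right).$$

With no reliable round, faults therefore cost $p^3$, whereas repetition with majority voting pays $p^2$. We also determine the minimax rate for nonconvex losses and the optimal linear rate for ill-conditioned strongly convex losses with exact gradients. The upper bounds are attained by `Tether`, which needs no trusted server and no error detection. The lower bounds hold for all randomized protocols, even if faults are announced and messages are unlimited.

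## 1. Introduction

Data parallel training relies on every worker receiving the same averaged gradient. Hardware faults are routine on large clusters (Dubey et al., 2024), and some of them alter data without stopping the job.

Tang et al. (2026) call the resulting disagreement *gradient inconsistency*. They model it by independent Gaussian noise on each worker's copy of the aggregate. For strongly convex losses, they prove that periodic parameter averaging (`PAFT`) restores convergence.

Their work leaves three issues open. First, large bursts and errors shared by all workers fall outside the analysis, and `PAFT` does not fully repair them. Second, the averaging step is assumed to be reliable. Third, there is no lower bound, so it is unknown how much synchronization is needed. This leads to the following question.

*If every worker sometimes receives an arbitrarily wrong aggregate, what accuracy can any protocol reach, and how does it depend on the number of reliable synchronizations?*

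We allow each worker $k=pT$ faults of any size, at times chosen by an adversary (Section 2). When $M\ge1/p$, every round can contain a fault, so discarding faulty rounds is not an option.

An exact average costs either one reliable round or $2k+1$ repetitions, so about $\Lambda=S+1/p$ exact averages are available. The standard defense spends one on each optimization step. We show that the optimal protocol is better by exactly a factor of order $p$.

*Table 1. Error due to faults, up to universal constants, for $M\ge2/p$.*

| Losses | Protecting every step | Optimal | Optimal with $S=0$ |
|---|---|---|---|
| Convex (excess loss) | $LR^2/\Lambda^2$ | $pLR^2/\Lambda^2$ | $p^3LR^2$ |
| Nonconvex (squared gradient norm) | $L\Delta/\Lambda$ | $pL\Delta/\Lambda$ | $p^2L\Delta$ |

Our contributions are the following.

- We prove lower bounds for all randomized protocols (Section 3). They show that perfect error detection and adaptive synchronization do not improve the worst-case rates.
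- We design `Tether`, which matches these bounds (Section 4). It tolerates worker-specific and common-mode errors of unbounded size, assumes no bound on gradients or heterogeneity, and keeps the linear speedup in $M$.
- We derive the optimal synchronization interval. With exact gradients, it is of order $1/\sqrt p$ for convex losses and $1/p$ for nonconvex losses (Section 4.4).

All proofs are in Appendix A.

## 2. Preliminaries

Worker $m$ holds a loss $F^m:\mathbb R^d\to\mathbb R$. Training starts at $0$ and minimizes $F=\frac1M\sum_mF^m$, whose infimum is $F^*$.

**Assumption 2.1.** *Each $F^m$ has an $L$-Lipschitz gradient. Worker $m$ accesses it through unbiased stochastic gradients with variance at most $\sigma_g^2$, using independent samples.*

**Protocols.** There are $T$ rounds. In round $t$, worker $m$ may draw one stochastic gradient at any point. It then submits a vector $v_t^m\in\mathbb R^d$ and receives

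$$\tilde v^m_t=\frac1M\sum_{i=1}^Mv^i_t+\epsilon_t^m .$$

Workers may share random coins but have no other channel. At the end, each outputs a point $\hat\theta$.

**Definition 2.2.** *(Fault Budget). Worker $m$ is faulty in round $t$ if $\epsilon_t^m\neq0$. The errors are chosen by an adversary who knows the losses and the entire past, but not future samples or coins. Each worker is faulty in at most $k$ rounds, where $1\le k\le T$. The protocol may declare up to $S\le T$ rounds reliable, and these contain no faults.*

A common-mode error counts as one fault for every worker.

**Problem Classes.** We consider three classes.

- *Convex.* Each $F^m$ is convex, and $F$ has a minimizer with $\|\theta^*\|\le R$. The error is $\mathbb EF(\hat\theta)-F^*$.
- *Strongly convex.* In addition, each $F^m$ is $\mu$-strongly convex, $\sigma_g=0$, and $\kappa=L/\mu\ge\max\{2,T/k\}$.
- *Nonconvex.* $F(0)-F^*\le\Delta$. The error is $(\mathbb E\|\nabla F(\hat\theta)\|)^2$.

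The minimax errors $\mathcal E_{\rm cvx},\mathcal E_{\rm sc},\mathcal E_{\rm ncvx}$ are the best guarantees that hold for every worker, instance, dimension and adversary.

**Notation.** We write $c,C$ for positive universal constants and $\operatorname{clip}_r(v)=v\min\{1,r/\|v\|\}$. Set

$$p=\frac kT,\qquad \Lambda=S+\frac1p,\qquad N_1=\min\Big\{T,\frac{\Lambda}{\sqrt p}\Big\},\qquad N_2=\min\Big\{T,\frac\Lambda p\Big\},$$

$$\mathcal R_{\rm cvx}=\min\Big\{LR^2,\ \frac{LR^2}{N_1^2}+\frac{\sigma_gR}{\sqrt{MT}}\Big\},\qquad \mathcal R_{\rm ncvx}=\min\Big\{L\Delta,\ \frac{L\Delta}{N_2}+\sigma_g\sqrt{\frac{L\Delta}{MT}}\Big\}.$$

## 3. Analysis of the Unavoidable Error

We work in a *strong model* that gives the protocol more power:

- Each worker makes up to $Q$ exact value and gradient queries per round, for any fixed $Q$.
- A worker that is not faulty receives the full state of all workers.
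- A faulty worker receives nothing and knows that it is faulty.
- An observer who sees every worker's state chooses the reliable rounds adaptively and produces the output.

This model can simulate any protocol of Section 2 by treating a missing reception as the zero vector.

### 3.1. Stalling a Chain of Workers

Suppose that the solution involves hidden directions $u_1,u_2,\dots$, and that only one group of workers can discover $u_{j+1}$, after it has learned $u_j$. The adversary can then halt all progress by corrupting that group alone. With about $1/p$ groups, the fault budgets suffice for the whole run.

**Definition 3.1.** *(Chain). Form $q\ge2$ groups of $\lfloor M/q\rfloor$ workers, and say that group $j\bmod q$ owns link $j$. Each group has a common loss that depends on orthonormal vectors $u_1,\dots,u_J$. The losses of leftover workers do not depend on these vectors.*

*The losses form a $(B,\delta)$-chain if the following holds whenever $0\le i<J$ and a group does not own link $i+1$. From a query $\theta$ and $u_1,\dots,u_i$ alone, one can compute a test point $P$ with $\|P\|\le B$ and a prediction of the group's value and gradient. The prediction is correct if $|\langle u_j,P\rangle|\le\delta$ for all $j>i$.*

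**Lemma 3.2** (Stalled Chain)**.** *Let $M\ge2/p$. Take either $q=2$ and $J=T+1$, or $q=\lceil2/p\rceil$ and $J=2S+q+1$. Consider a $(B,\delta)$-chain with a uniformly random orthonormal frame $(u_j)$, and a fixed map $P_0$ into the ball of radius $B$. For $d$ large enough, there is an adversary against which every protocol in the strong model has $|\langle u_J,P_0(\hat\theta)\rangle|\le\delta$ with probability at least $1/2$.*

### 3.2. Lower Bounds for All Protocols

**Theorem 3.3.** *(Unavoidable error.) If $M\ge2/p$, then*

$$\mathcal E_{\rm cvx}\ge c\,\mathcal R_{\rm cvx},\qquad \mathcal E_{\rm ncvx}\ge c\,\mathcal R_{\rm ncvx},\qquad \mathcal E_{\rm sc}\ge c\,\kappa^{-3/2}LR^2e^{-CN_1/\sqrt\kappa}.$$

*The bounds for $\sigma_g=0$ also hold in the strong model.*

**Remark.** For $S=0$, the adversary follows a fixed schedule in which each worker suffers at most one outage, of at most $k$ rounds. In the convex chain, all workers even share a minimizer. The error comes from delayed information, not from conflicting objectives.

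## 4. Optimal Periodic Synchronization

### 4.1. Votes and Synchronizations

`Tether` uses three operations with an integer parameter $b$.

- `Batch`$(\theta)$ averages $b$ local stochastic gradients at $\theta$. It takes $b$ rounds.
- `Vote`$(v^m)$ submits the same vector for $b$ rounds. Each worker keeps the value it received more than $b/2$ times, or $0$ if there is none.
- `Sync`$(v^m)$ gives every worker the exact average. It uses one reliable round or a vote of length $2k+1$.

A wrong vote requires at least $b/2$ faults at the worker concerned. Training is divided into $n$ epochs. For each epoch, let $\beta$ be the number of wrong (worker, vote) pairs divided by $M$. Then

$$\sum_{\text{epochs}}\beta\le 2k/b.\tag{1}$$

Half of the rounds suffice for $K=\max\{\min(S,\lfloor T/2\rfloor),\lfloor T/(4k+2)\rfloor\}$ calls to `Sync`. Since $K+1\ge\max\{S/2,1/(6p)\}$, we have $\Lambda\le8(K+1)$.

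Put $n_0=\lfloor K/3\rfloor$. If $n_0=0$, then $\Lambda\le24$ and $N_1,N_2\le576$, so the output $0$ satisfies all the bounds below. We may therefore assume $n_0\ge1$, which gives

$$\Lambda/48\le n_0\le T/6.\tag{2}$$

### 4.2. Acceleration Between Synchronizations

Two rules limit the damage inside an epoch. Workers submit *running sums* of their gradients, so a wrong reception is superseded by the next correct one. Workers also stay in a ball around a common point, so no fault can move a replica far.

Let $W_t=t(t+1)/2$ and $\omega_t=t/W_H$.

---

**Algorithm 1** `Tether-Epoch`$(x_0,r)$ on worker $m$, with parameters $H,b,\lambda$

1. Set $x_0^m=y_0^m=x_0$ and $G_0^m=0$.
2. For $t=1,\dots,H$:
   - $w_t^m=(W_{t-1}x_{t-1}^m+t\,y_{t-1}^m)/W_t$;
   - $G_t^m=G_{t-1}^m+\omega_t\,\texttt{Batch}(w_t^m)$;
   - $\tilde G_t^m=\texttt{Vote}(G_t^m)$ if $t<H$, and $\tilde G_t^m=\texttt{Sync}(G_t^m)$ if $t=H$;
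   - $y_t^m=x_0-\operatorname{clip}_r(\tilde G_t^m/\lambda)$;
   - $x_t^m=(W_{t-1}x_{t-1}^m+t\,y_t^m)/W_t$.
3. Set $G=\tilde G_H^m$, $\gamma=\min\{1,\lambda r/\|G\|\}$ and $\bar x=\texttt{Sync}(x_H^m)$.
4. With fresh samples, set $\hat G=\texttt{Sync}\big(\sum_t\omega_t\,\texttt{Batch}(w_t^m)\big)$.
5. Return $(\bar x,\gamma,G,\hat G)$.

---

All workers return the same values.

**Lemma 4.1** (One Epoch)**.** *Let the $F^m$ be convex, $\lambda\ge8L/H^2$, and $\varsigma^2=2\sigma_g^2/(MbH)$. There are an affine function $\ell\le F$ with slope $\bar G$ and a random variable $V\ge0$ such that*

$$\gamma F(\bar x)\le\gamma\,\ell(x_0)-\frac{\gamma^2\|G\|^2}{2\lambda}+\lambda r^2\Big(4H\beta+\frac1{64}\Big)+\frac{\gamma V}{\lambda}.\tag{3}$$

*Given the history before the epoch, $\mathbb EV\le145\varsigma^2$ and $\mathbb E\|G-\bar G\|^2\le\varsigma^2$. Given the history before line 4, $\hat G-\bar G$ has mean zero and second moment at most $\varsigma^2$.*

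**Remark.** An epoch acts as one clipped gradient step on a loss with smoothness of order $L/H^2$. On average $\beta$ is of order $pH$, so the fault term is small up to $H\approx1/\sqrt p$. The term is linear in $\beta$, so badly corrupted epochs never need to be identified.

We accelerate these steps, damping the momentum whenever clipping occurs.

---

**Algorithm 2** `Tether` for convex losses

1. Set $A=0$, $\theta=z=0$ and $\rho=4R/\sqrt n$.
2. Repeat $n$ times:
   - let $a>0$ solve $4\lambda a^2=A+a$;
   - run `Tether-Epoch` with $x_0=(A\theta+az)/(A+a)$ and $r=\rho/(\lambda a)$;
   - replace $(A,\theta,z)$ by
   $$A^+=A+\gamma a,\qquad\theta^+=\frac{(1-\gamma)A\theta+\gamma(A+a)\bar x}{A^+},\qquad z^+=\operatorname{clip}_R(z-\gamma a\hat G).$$
3. Output $\theta$.

---

**Theorem 4.2.** *(Convergence for convex losses.) For every $M\ge1$,*

$$\mathcal E_{\rm cvx}\le C\,\mathcal R_{\rm cvx},\qquad\mathcal E_{\rm sc}\le CLR^2e^{-cN_1/\sqrt\kappa}.$$

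Appendix A.4 gives the parameters of Algorithm 2 and its strongly convex variant.

### 4.3. Extension to Nonconvex Losses

Here the optimal method stays close to `PAFT`. It normalizes each step and takes one ordinary gradient step after each parameter synchronization.

---

**Algorithm 3** `Tether` for nonconvex losses

1. Set $\theta=0$.
2. Repeat $n$ times:
   - set $\theta_0^m=\theta$;
   - for $t=1,\dots,H$, set $\tilde g=\texttt{Vote}(\texttt{Batch}(\theta_{t-1}^m))$ and $\theta_t^m=\theta_{t-1}^m-\eta\,\tilde g/\|\tilde g\|$, with $0/0=0$;
   - set $\bar\theta_H=\texttt{Sync}(\theta_H^m)$ and $\theta=\bar\theta_H-\frac1L\texttt{Sync}(\texttt{Batch}(\bar\theta_H))$.
3. Draw an epoch and a step $t$ uniformly at random. Output $\texttt{Sync}(\theta_{t-1}^m)$ for that epoch.

---

**Theorem 4.3.** *(Convergence for nonconvex losses.) For every $M\ge1$, $\mathcal E_{\rm ncvx}\le C\,\mathcal R_{\rm ncvx}$.*

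### 4.4. Choosing the Synchronization Frequency

Theorems 3.3, 4.2 and 4.3 together give the main result.

**Corollary 4.4.** *If $M\ge2/p$, then $\mathcal E_{\rm cvx}=\Theta(\mathcal R_{\rm cvx})$ and $\mathcal E_{\rm ncvx}=\Theta(\mathcal R_{\rm ncvx})$. If also $N_1\ge C\sqrt\kappa\log\kappa$, then $\log(LR^2/\mathcal E_{\rm sc})=\Theta(N_1/\sqrt\kappa)$. In particular, for $S=0$ and $\sigma_g=0$,*

$$\mathcal E_{\rm cvx}=\Theta\Big(LR^2\Big(\frac1{T^2}+\frac{k^3}{T^3}\Big)\Big),\qquad\mathcal E_{\rm ncvx}=\Theta\Big(L\Delta\Big(\frac1T+\frac{k^2}{T^2}\Big)\Big).$$

**Remark.** With exact gradients, this determines when reliable synchronization is worth having.

- Without it, the fault-free rate survives exactly when $k=O(T^{1/3})$ for convex losses and $k=O(T^{1/2})$ for nonconvex losses.
- The first $1/p$ reliable rounds improve these errors by at most a constant factor.
- Beyond those thresholds, restoring the fault-free rate takes $S=\Theta(\sqrt{kT})$ and $S=\Theta(k)$ reliable rounds, respectively. The corresponding intervals are $\Theta(1/\sqrt p)$ and $\Theta(1/p)$.

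## 5. Related Works

**Corrupted Aggregation.** The problem and the idea of periodic resynchronization come from Tang et al. (2026), whose guarantee is for Gaussian errors and reliable averaging. Turan et al. (2021) use normalization against randomly corrupted gradients. Wang & Tan (2024) bound the total magnitude of corruption. We bound only the number of faults per worker.

**Unavailable and Byzantine Workers.** The closest fault pattern is that of Gu et al. (2021), who allow adversarial absences that a reliable server observes. Their strongly convex bound has a term quadratic in the longest absence divided by $T$, and their lower bound for that class concerns the statistical term. Tight bounds and accelerated methods are known for a fixed set of Byzantine workers (Allouah et al., 2023; Shi et al., 2025; Gaucher et al., 2026), and Dorfman et al. (2024) let that set change. In these Byzantine models, honest workers share a correct iterate, which is what our faults destroy. We know of no earlier result giving the trade-off in Corollary 4.4.

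**Algorithmic Techniques.** Algorithm 1 builds on accelerated dual averaging (Xiao, 2010). Running sums are a known defense against packet loss (Hadjicostis et al., 2016). Acceleration over small balls is due to Carmon et al. (2020b), and the updates of $A$ and $\theta$ in Algorithm 2 are the momentum damping of Carmon et al. (2022). The analysis of a normalized step follows Cutkosky & Mehta (2020). Our main addition is Lemma 4.1, which lets these tools run on inconsistent replicas.

**Lower Bound Techniques.** Splitting a chain among machines goes back to Arjevani & Shamir (2015), and randomly rotated split chains appear in Woodworth & Srebro (2016). Our nonconvex chain is a variant of that of Carmon et al. (2020a). We add the adversary and the count of reliable rounds in Lemma 3.2.

## 6. Limitations

**Scope of the Lower Bounds.** They require high dimension, different losses on different workers, and $M\ge2/p$. With fewer workers or similar local losses, our upper bounds remain valid but may not be tight. The hard faults come in bursts. Independent faults at a fixed rate below $1/2$ can be removed with high probability by $O(\log(MT))$ repetitions.

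**Scope of the Algorithms.** `Tether` needs to know $k$ and the problem parameters. It assumes that local computation and memory are correct and that a fault-free all-reduce is reproducible. It also stores past query points. The strongly convex result covers only exact gradients and $\kappa\ge\max\{2,1/p\}$. We have not optimized constants or run experiments.

## 7. Conclusion

Worst-case aggregation errors add the error of a second, fault-free problem, which has smoothness $pL$ and must be solved in $S+1/p$ steps. This rule holds for convex and nonconvex training. It fixes both the unavoidable loss of accuracy and the optimal amount of reliable synchronization.

# Appendix

## A. Proof

### A.1. Stalled Chain

**Proof of Lemma 3.2.**

*The adversary.* It keeps a counter $\pi_t$, with $\pi_1=1$. Call the owner of link $\pi_t+1$ the *waiting group* of round $t$. If the round is not reliable and that group has been hit fewer than $k$ times, the adversary makes all its members faulty and sets $\pi_{t+1}=\pi_t$. Otherwise it causes no fault and sets $\pi_{t+1}=\pi_t+1$.

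*The counter satisfies $\pi_T<J$.* This is clear for $J=T+1$. For the other choice, at most $T/k\le q/2$ groups are ever hit $k$ times. Any $q$ consecutive increments have $q$ distinct waiting groups, so at least $q/2$ of these increments occur in reliable rounds. The number $I$ of increments thus satisfies $\lfloor I/q\rfloor q/2\le S$. Hence $I<2S+q$ and $\pi_T<J$.

*An ideal run.* Fix the coins and the set of reliable rounds, which also fixes $(\pi_t)$. In round $t$, answer the waiting group with its prediction for $i=\pi_t-1$, and every other group with its prediction for $i=\pi_t$. In both cases the group does not own link $i+1$, so the prediction is defined.

During the queries of round $t$, all states depend only on $u_1,\dots,u_{\pi_t}$, and the waiting group's states depend only on $u_1,\dots,u_{\pi_t-1}$. This follows by induction. If $t=1$ or the counter has just increased, every state at the start of the round depends only on $u_1,\dots,u_{\pi_t-1}$. Otherwise the waiting group is unchanged and received nothing in the previous round.

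*Comparison with the real run.* A test point used with index $i$ is therefore a function of $u_1,\dots,u_i$. The same holds for $P_0(\hat\theta)$ with $i=\pi_T$. Given these vectors, each $u_j$ with $j>i$ is uniform on the unit sphere of their orthogonal complement. The standard spherical cap bound gives

$$\Pr\big[|\langle u_j,P\rangle|>\delta\big]\le2e^{-(d-J)\delta^2/(2B^2)}.$$

Take a union bound over at most $(MTQ+1)J$ pairs $(P,j)$ and at most $2^T$ sets of reliable rounds. For large $d$, with probability at least $1/2$ none of these events occurs. In that case, by induction on the queries, the real run equals the ideal run for the reliable rounds that it selects. Since $J>\pi_T$, the claim follows. $\square$

### A.2. Unavoidable Error

**Proof of Theorem 3.3.** Let $\alpha=\lfloor M/q\rfloor/M\in[\frac1{2q},\frac1q]$. The second choice in Lemma 3.2 has $q\le3/p$ and $J\le4\Lambda$. By taking the better of the two choices, we can arrange either

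$$\sqrt q\,J\le7N_1\qquad\text{or}\qquad qJ\le12N_2.\tag{4}$$

A lower bound on the average error over random frames implies the same bound for some fixed frame.

*Convex losses.* Write $y_j=\langle u_j,\theta\rangle$ for $j\ge1$, and let $y_0=R/\sqrt J$. For group $g$, define

$$\mathcal C_g=\{\theta:\ \|\theta\|\le3R,\ \ y_{j-1}-y_j\le2\delta\text{ for all links }j\le J\text{ owned by }g\}.$$

Give this group the convex $L$-smooth loss $\frac L2\operatorname{dist}(\theta,\mathcal C_g)^2$, and give leftover workers the loss $0$. The point $\theta^\circ=y_0\sum_ju_j$ has norm $R$ and lies in every $\mathcal C_g$. It is therefore a minimizer, and $F^*=0$.

These losses form a $(3R,\delta)$-chain. Take the test point $P$ to be the projection of $\theta$ onto the set defined by the ball and the group's constraints with $j\le i$. The omitted constraints have $j\ge i+2$, so they hold at $P$ if $|\langle u_j,P\rangle|\le\delta$ for all $j>i$. Then $P$ is the projection onto $\mathcal C_g$, which determines the value and gradient.

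Let $P_0=\operatorname{clip}_{3R}$. Applying it increases neither the norm nor the distance to any $\mathcal C_g$. By Lemma 3.2, we may therefore assume that the output has $|y_J|\le\delta$ with probability at least $1/2$.

Put $e_j=(y_{j-1}-y_j-2\delta)_+$ and $\delta=y_0/(6J)$. On that event, $\sum_je_j\ge y_0-(2J+1)\delta\ge y_0/2$. Within a group, the constraint normals are orthogonal and have squared norm at most $2$. Hence

$$F(\hat\theta)\ge\frac{\alpha L}4\sum_je_j^2\ge\frac{\alpha Ly_0^2}{16J}\ge\frac{LR^2}{32qJ^2}.$$

By (4), $\mathcal E_{\rm cvx}\ge cLR^2/N_1^2$.

*Strongly convex losses.* Replace $L$ by $L-\mu$ in the construction above, and add $\frac\mu2\|\theta\|^2$ to every worker's loss. The chain property and the reduction by $P_0$ are unchanged. From $F(\theta^*)\le F(\theta^\circ)$ we get $\|\theta^*\|\le R$.

The projection of $\theta^*$ onto the intersection of a group's half-spaces is within $2R$ of $\theta^\circ$. It thus lies in the ball and equals the projection onto $\mathcal C_g$.

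Evaluate $y_j$ and $e_j$ at $\theta^*$. Put $e_{J+1}=0$ and $\nu^2=2/(\alpha(\kappa-1))$, so that $1/\kappa\le\nu^2\le8q/\kappa$. The equation $\nabla F(\theta^*)=0$ gives

$$2e_1=e_2+\nu^2y_1,\qquad e_j=e_{j+1}+\nu^2y_j\quad(2\le j\le J).$$

Thus $e_j\le e_{j+1}+\nu^2(y_j)_+$ for all $j$. Also $y_{j-1}\le y_j+e_j+2\delta$. For $Y_j=(y_j)_++e_{j+1}/\nu$, these inequalities imply

$$Y_{j-1}\le(1+\nu+\nu^2)Y_j+2\delta\le\exp(2\nu)Y_j+2\delta.$$

It follows that $y_0\le\exp(2\nu J)\big((y_J)_++2J\delta\big)$. Now choose $\delta=y_0\exp(-2\nu J)/(6J)$, which gives $y_J-\delta\ge\frac12y_0\exp(-2\nu J)$. By strong convexity, with probability at least $1/2$,

$$F(\hat\theta)-F^*\ge\frac{\mu R^2}{8J}\exp(-4\nu J)\ge\frac{\mu R^2\nu}{8}\exp(-5\nu J).$$

Since $\nu\ge\kappa^{-1/2}$ and $\nu J\le20N_1/\sqrt\kappa$ by (4), the claim follows.

*Nonconvex losses.* Fix a $C^\infty$ nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(y)=12+6\arctan y$. Then $0<\Phi<22$, $\Phi'>0$, and $\Phi'\ge3$ on $[-1,1]$.

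For $y\in\mathbb R^J$, with $y_0=1$, put $\phi_j(y)=-\chi(y_{j-1})\Phi(y_j)$. Any sum of distinct $\phi_j$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Its gradient and Hessian thus have norms at most $C_1\sqrt J$ and $C_1$.

Let $P(\theta)=\big(1-\chi(\|\theta\|^2/(2B_0^2))\big)\theta$. This map is the identity for $\|\theta\|\le B_0$ and has norm at most $\sqrt2B_0$ everywhere. Its first two derivatives have norms at most $C_2$ and $C_2/B_0$, with $C_2$ universal. Take $B_0=1+C_1C_2\sqrt J$ and $U=(u_1,\dots,u_J)$, and define

$$h_g(\theta)=\sum_{j\text{ owned by }g}\phi_j(U^\top P(\theta))+\frac{\|\theta\|^2}{2q},\qquad h=\sum_gh_g.$$

By the chain rule, each $h_g$ is $C_3$-smooth for a universal $C_3$. Also $h(0)-\inf h\le22J$. The $h_g$ form a $(\sqrt2B_0,\frac14)$-chain with test point $P(\theta)$, because $\phi_j$ vanishes near any point with $y_{j-1}\le\frac14$.

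We claim that $\langle u_J,P(\theta)\rangle<1$ implies $\|\nabla h(\theta)\|\ge1$. If $\|\theta\|\ge B_0$, then $\|\nabla h(\theta)\|\ge B_0-C_1C_2\sqrt J=1$. Otherwise put $y=U^\top\theta$ and take the first $j$ with $y_j<1$. Then

$$\langle u_j,\nabla h(\theta)\rangle\le-\Phi'(y_j)+y_j\le-1.$$

Give group $g$ the loss $(Ls^2/C_3)h_g(\theta/s)$, where $22J\alpha Ls^2/C_3=\Delta$, and give leftover workers the loss $0$. Apply Lemma 3.2 with $P_0(\theta)=P(\theta/s)$. With probability at least $1/2$,

$$\|\nabla F(\hat\theta)\|^2\ge\Big(\frac{\alpha Ls}{C_3}\Big)^2=\frac{\alpha L\Delta}{22C_3J}\ge\frac{cL\Delta}{N_2}.$$

*Statistical terms.* Give all workers the same loss and cause no faults. A protocol then amounts to an algorithm with at most $MT$ stochastic gradient queries.

For the convex class, take $\frac{\mu_0}2(\theta\pm R)^2$ on $\mathbb R$, with $\mu_0=\min\{L,\sigma_g/(2R\sqrt{MT})\}$ and Gaussian gradient noise of variance $\sigma_g^2$. The Kullback–Leibler divergence between the two transcripts is at most $2MT\mu_0^2R^2/\sigma_g^2\le\frac12$. By Pinsker's inequality, for one of the losses the output fails to have the sign of $\theta^*$ with probability at least $\frac14$. The error is then at least $\mu_0R^2/8$.

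For the nonconvex class, we use Theorem 3 of Arjevani et al. (2023). For $\varepsilon\le c\sqrt{L\Delta}$, it gives a distribution over $L$-smooth losses with gap at most $\Delta$ and unbiased oracles with variance at most $\sigma_g^2$. On this distribution, every randomized algorithm needs $cL\Delta\sigma_g^2/\varepsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$. Hence $\mathcal E_{\rm ncvx}\ge c\min\{L\Delta,\sigma_g\sqrt{L\Delta/(MT)}\}$.

Taking the larger of the chain bound and the statistical bound completes the proof. $\square$

### A.3. One Epoch

**Proof of Lemma 4.1.** Let $G_t=\frac1M\sum_mG_t^m$, and write $G_t-G_{t-1}=\omega_tg_t$. Define $y_t=x_0-\operatorname{clip}_r(G_t/\lambda)$, and define $w_t,x_t$ from $(y_t)$ by the recursions of Algorithm 1. These points and all the workers' points lie in the ball $\mathcal B$ of radius $r$ around $x_0$.

*Model divergence.* Let $\beta_t$ be the fraction of workers with $\tilde G_t^m\ne G_t$. Thus $\beta_0=\beta_H=0$ and $\sum_t\beta_t=\beta$. The mean distance of $y_t^m$ from $y_t$ is at most $2r\beta_t$.

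Put $D_t=\frac1M\sum_m\|w_t^m-w_t\|$. We have $W_tw_t=\sum_{i<t}iy_i+ty_{t-1}$, and the same identity holds for each worker. Hence $tD_t\le4r(\sum_{i<t}\beta_i+\beta_{t-1})$. Summing over $t$, and using $x_H=\sum_t\omega_ty_t$ for the second bound, gives

$$\sum_t\omega_tD_t\le\frac{8r\beta}H,\qquad\|\bar x-x_H\|\le2r\min\Big\{1,\frac{2\beta}H\Big\}.\tag{5}$$

*The affine function.* Define

$$\ell_t(u)=\frac1M\sum_m\big[F^m(w_t^m)+\langle\nabla F^m(w_t^m),u-w_t^m\rangle\big],\qquad\ell=\sum_t\omega_t\ell_t.$$

By convexity, $\ell\le F$ wherever the workers made their queries. Let $\ell_t^0$ be the tangent of $F$ at $w_t$. For $u\in\mathcal B$, convexity and smoothness give

$$\ell_t^0(u)-\ell_t(u)\le\frac1M\sum_m\langle\nabla F^m(w_t)-\nabla F^m(w_t^m),u-w_t^m\rangle\le2LrD_t.$$

*Descent.* Since $x_t-w_t=(t/W_t)(y_t-y_{t-1})$, smoothness and convexity give

$$W_tF(x_t)\le W_{t-1}F(x_{t-1})+t\,\ell_t^0(y_t)+L\|y_t-y_{t-1}\|^2.$$

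Sum over $t$ and divide by $W_H$. By (5) and $L\le\lambda H^2/8$,

$$F(x_H)\le\sum_t\omega_t\ell_t(y_t)+\frac\lambda4\sum_t\|y_t-y_{t-1}\|^2+2\lambda r^2H\beta.\tag{6}$$

The point $y_t$ minimizes $\psi_t(u)=\langle G_t,u-x_0\rangle+\frac\lambda2\|u-x_0\|^2$ over $\mathcal B$. Strong convexity gives $\psi_{t-1}(y_t)\ge\psi_{t-1}(y_{t-1})+\frac\lambda2\|y_t-y_{t-1}\|^2$. Telescoping, and using $y_H=x_0-\gamma G/\lambda$, we get

$$\sum_t\omega_t\langle g_t,y_t-x_0\rangle+\frac\lambda2\sum_t\|y_t-y_{t-1}\|^2\le\psi_H(y_H)\le-\frac{\gamma\|G\|^2}{2\lambda}.\tag{7}$$

*Noise.* The vectors $\xi_t=g_t-\nabla\ell_t$ are martingale differences with second moments at most $\sigma_g^2/(Mb)$. Put

$$\xi=\sum_t\omega_t\xi_t=G-\bar G,\qquad Y=\frac1r\sum_t\omega_t\langle\xi_t,y_{t-1}-x_0\rangle.$$

Since $\sum_t\omega_t^2\le2/H$, each of $\|\xi\|^2$, $Y^2$ and $\sum_t\omega_t^2\|\xi_t\|^2$ has mean at most $\varsigma^2$. The same calculation for the fresh samples proves the claim about $\hat G$.

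Combine (6) and (7) with $-\omega_t\langle\xi_t,y_t-y_{t-1}\rangle\le\frac\lambda4\|y_t-y_{t-1}\|^2+\omega_t^2\|\xi_t\|^2/\lambda$. This yields

$$F(x_H)\le\ell(x_0)-\frac{\gamma\|G\|^2}{2\lambda}+2\lambda r^2H\beta+\frac1\lambda\sum_t\omega_t^2\|\xi_t\|^2+r|Y|.\tag{8}$$

*Passing to the average.* All query points lie in $\mathcal B$, so $\|\nabla F(\bar x)\|\le\|G\|+\|\xi\|+2Lr$. Also $\gamma\|G\|\le\lambda r$. By convexity and (5),

$$\gamma\big(F(\bar x)-F(x_H)\big)\le\frac{4r^2\beta}H(\lambda+2L)+2\gamma r\|\xi\|\le2\lambda r^2H\beta+2\gamma r\|\xi\|.$$

The last step uses $L\le\lambda H^2/8$ and the fact that $\beta=0$ unless $H\ge2$.

Add $\gamma$ times (8). Then apply $rX\le\lambda r^2/64+16X^2/\lambda$ with $X=|Y|+2\|\xi\|$. This gives (3) with $V=\sum_t\omega_t^2\|\xi_t\|^2+16X^2$, whose mean is at most $(1+16\cdot9)\varsigma^2$. $\square$

### A.4. Convergence for Convex Losses

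**Proof of Theorem 4.2.** Choose

$$n=n_0,\qquad H=\max\Big\{1,\Big\lfloor\min\Big\{\frac T{6n},\frac1{64\sqrt p}\Big\}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac T{6nH}\Big\rfloor\ge\frac T{12nH}.$$

Batches and votes take at most $3nHb\le T/2$ rounds, and there are $3n\le K$ synchronizations. By (2), $nH\ge cN_1$. Moreover,

$$H\sum_{\text{epochs}}\beta\le\frac n{128}.\tag{9}$$

Indeed, if $H=1$ there are no votes. If $H\ge2$, then (1) bounds the left side by $24pH^2n\le24n/4096$.

Call an epoch *clipped* if $\gamma<1$, in which case $\gamma\|G\|=\lambda r$. Let $n_c$ be the number of clipped epochs.

*Convex losses.* Take $\lambda=8L/H^2+n^{3/2}\varsigma/R$, and define

$$\Psi=A(F(\theta)-F^*)+\tfrac12\|z-\theta^*\|^2.$$

Convexity, the bound $\ell\le F$, and nonexpansiveness of the projection give, respectively,

$$A^+F(\theta^+)\le(1-\gamma)AF(\theta)+(A+a)\gamma F(\bar x),$$

$$(A+a)\ell(x_0)=A\ell(\theta)+a\ell(z)\le AF(\theta)+aF^*+a\langle\bar G,z-\theta^*\rangle,$$

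$$\tfrac12\|z^+-\theta^*\|^2\le\tfrac12\|z-\theta^*\|^2-\gamma a\langle\hat G,z-\theta^*\rangle+\gamma^2a^2\big(\|G\|^2+\|\hat G-G\|^2\big).$$

Combine these with (3), using

$$A+a=4\lambda a^2,\qquad a\lambda r=\rho,\qquad 4\lambda\gamma^2a^2\le\gamma(A+a)\le A^+.$$

The result is

$$\Psi^+\le\Psi-\gamma^2a^2\|G\|^2+\rho^2\Big(16H\beta+\frac1{16}\Big)+\frac{A^+}\lambda\Big(V+\frac{\|\hat G-G\|^2}4\Big)+\sqrt{A^+}\,X,\tag{10}$$

where $X=-\gamma a\langle\hat G-\bar G,z-\theta^*\rangle/\sqrt{A^+}$. In a clipped epoch, $\gamma^2a^2\|G\|^2=\rho^2$.

Index the epochs by $j$, and let $A_j$ be the value of $A$ after epoch $j$. The quantities $\gamma,a,z,A^+$ are determined before the fresh samples, and $\|z-\theta^*\|\le2R$. So the $X_j$ are martingale differences with $\mathbb EX_j^2\le R^2\varsigma^2/\lambda$.

Let $Z=\max_j|\sum_{i\le j}X_i|$. Doob's inequality gives $\mathbb EZ^2\le4nR^2\varsigma^2/\lambda$. Since $A_j$ is increasing, summation by parts gives

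$$\sum_j\sqrt{A_j}X_j\le2\sqrt{A_n}Z\le\frac{R^2}2+\frac{2A_nZ^2}{R^2}.$$

Now sum (10), using (9), $\Psi_0\le R^2/2$ and $R^2=n\rho^2/16$. On every sample path,

$$A_n\big(F(\hat\theta)-F^*\big)+\rho^2n_c\le\frac{n\rho^2}4+A_n\Xi,$$

where

$$\Xi=\frac1\lambda\sum_j\Big(V_j+\frac{\|\hat G_j-G_j\|^2}4\Big)+\frac{2Z^2}{R^2},\qquad\mathbb E\,\Xi\le\frac{154n\varsigma^2}\lambda.$$

If $n_c\ge n/4$, this gives $F(\hat\theta)-F^*\le\Xi$, because $A_n>0$. Otherwise at least $3n/4$ epochs are unclipped. Each of them increases $\sqrt A$ by at least $a/(2\sqrt{A^+})=1/(4\sqrt\lambda)$, so $A_n\ge9n^2/(256\lambda)$. In both cases,

$$F(\hat\theta)-F^*\le\frac{114\lambda R^2}{n^2}+\Xi.$$

Taking expectations and using $\varsigma^2/n\le24\sigma_g^2/(MT)$,

$$\mathbb EF(\hat\theta)-F^*\le\frac{912LR^2}{(nH)^2}+\frac{268R\varsigma}{\sqrt n}\le C\Big(\frac{LR^2}{N_1^2}+\frac{\sigma_gR}{\sqrt{MT}}\Big).$$

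When this bound exceeds $LR^2$, the protocol outputs $0$ instead.

*Strongly convex losses.* Keep $n,H,b$, and note that $H^2\le\kappa$. Put $\lambda=32L/H^2\ge32\mu$ and $\tau=\sqrt{\mu/(2\lambda)}=H/(8\sqrt\kappa)$. Modify Algorithm 2 as follows:

- Start from $A=1$ and use $a=\tau A$.
- Choose $r$ so that $(A+a)\lambda r^2=16LR^2/n$.
- Run each epoch on the convex losses $F^m-\frac\mu2\|\cdot-x_0\|^2$.
- Update $z^+=\big(z+\gamma\tau(x_0-G/\mu)\big)/(1+\gamma\tau)$.

Here $V=0$, $\bar G=G$, and $\ell+\frac\mu2\|\cdot-x_0\|^2\le F$. Since $\frac\mu2r^2\le\lambda r^2/64$, inequality (3) holds for $F$ with $\frac1{32}$ in place of $\frac1{64}$. We also have

$$(A+a)\ell(x_0)\le AF(\theta)+a\Big(F^*-\frac\mu2\|x_0-\theta^*\|^2+\langle G,z-\theta^*\rangle\Big).$$

By convexity of the squared norm,

$$A^+\|z^+-\theta^*\|^2\le A\|z-\gamma\tau G/\mu-\theta^*\|^2+\gamma a\|x_0-\theta^*\|^2.$$

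Let $\Psi=A\big(F(\theta)-F^*+\frac\mu2\|z-\theta^*\|^2\big)$. Combining these inequalities with the earlier bound on $A^+F(\theta^+)$ gives

$$\Psi^+\le\Psi+(A+a)\Big[-\frac{\gamma^2\|G\|^2}{4\lambda}+\lambda r^2\Big(4H\beta+\frac1{32}\Big)\Big].$$

Summing, with $\Psi_0\le LR^2$ and (9), yields $\Psi_n+4LR^2n_c/n\le2LR^2$. Hence $n_c\le n/2$ and $A_n\ge(1+\tau)^{n/2}\ge\exp(n\tau/4)$. Therefore

$$F(\hat\theta)-F^*\le2LR^2\exp\Big(-\frac{nH}{32\sqrt\kappa}\Big).\qquad\square$$

### A.5. Convergence for Nonconvex Losses

**Proof of Theorem 4.3.** Let $N_0=\min\{N_2,\sqrt{L\Delta MT}/\sigma_g\}$. If $N_0<6$, output $0$, for which $\|\nabla F(0)\|^2\le2L\Delta$. Otherwise choose

$$n=\min\{n_0,\lfloor N_0/6\rfloor\},\qquad H=\Big\lfloor\min\Big\{\frac1p,\frac{N_0}{6n}\Big\}\Big\rfloor,\qquad N=nH,\qquad b=\Big\lfloor\frac T{6N}\Big\rfloor.$$

By (2), $N_0/96\le N\le N_0/6$. Batches and votes take at most $3Nb\le T/2$ rounds, and there are $2n+1\le K$ synchronizations. From (1) and $b\ge T/(12N)$,

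$$H\sum_{\text{epochs}}\beta\le24N,\qquad\varsigma_0^2:=\frac{\sigma_g^2}{Mb}\le\frac{2L\Delta}{N_0}.\tag{11}$$

*One step.* Fix an epoch. Let $\bar\theta_t$ be the mean iterate and put $\nabla_t=\nabla F(\bar\theta_{t-1})$. Let $g_t$ be the true average of the batches at step $t$, $\xi_t$ its sampling error, and $\beta_t$ the fraction of wrong votes.

Each wrong vote moves a worker by at most $2\eta$ relative to the path $\theta-\eta\sum_{i\le t}g_i/\|g_i\|$. The mean distance of the workers from their average is therefore at most $4\eta\beta$, and

$$\|g_t-\nabla_t\|\le4L\eta\beta+\|\xi_t\|.$$

The mean step has length at most $\eta$ and lies within $2\eta\beta_t$ of $-\eta g_t/\|g_t\|$. Also $\langle\nabla_t,g_t/\|g_t\|\rangle\ge\|\nabla_t\|-2\|g_t-\nabla_t\|$. By smoothness,

$$F(\bar\theta_t)\le F(\bar\theta_{t-1})-\eta\|\nabla_t\|+2\eta\beta_t\|\nabla_t\|+8L\eta^2\beta+2\eta\|\xi_t\|+\frac{L\eta^2}2.$$

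*One epoch.* Put $\Gamma=\|\nabla F(\bar\theta_H)\|$. Since $\|\nabla_t\|\le\Gamma+L\eta H$ and $\beta\le H$,

$$2\eta\sum_t\beta_t\|\nabla_t\|\le2\eta\beta\Gamma+2L\eta^2H\beta\le\frac{\Gamma^2}{2L}+4L\eta^2H\beta.$$

The gradient step at the end of the epoch cancels the term in $\Gamma$. If $\xi$ is its sampling error and $\theta^+$ its result, smoothness gives $F(\theta^+)\le F(\bar\theta_H)+(\|\xi\|^2-\Gamma^2)/(2L)$. Thus

$$\eta\sum_t\|\nabla_t\|\le F(\theta)-F(\theta^+)+L\eta^2H\Big(12\beta+\frac12\Big)+2\eta\sum_t\|\xi_t\|+\frac{\|\xi\|^2}{2L}.$$

*All epochs.* Sum over the epochs, use (11), and take expectations. The output index is drawn after training, so

$$\mathbb E\|\nabla F(\hat\theta)\|\le\frac\Delta{\eta N}+289L\eta+2\varsigma_0+\frac{\varsigma_0^2}{2L\eta}.$$

With $\eta=\sqrt{\Delta/(LN)}+\varsigma_0/L$, the right side is at most $C\sqrt{L\Delta/N_0}$. Its square is at most $C\,\mathcal R_{\rm ncvx}$. $\square$
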